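# An Instance-Dependent Square-Root Law for Discounted Planning via Double Successive Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive over-relaxation (SOR) improves the contraction factor of a discounted Markov decision process (MDP) when every state-action pair has a self-loop. We show that a fictitious self-loop, corrected by a second table, gives a speed-up that depends only on the trajectories of an optimal policy.

Consider any finite MDP with known transitions and horizon $H=1/(1-\gamma)$, together with any reference Markov chain, of total size $m$. Our algorithm finds an $\varepsilon$-optimal policy in expected time $\tilde O(m\sqrt{H(1+I)})$. Here $I\le 2H$ is the expected discounted sum of squared Hellinger distances from the reference along an optimal trajectory, from the worst starting state. Nothing is assumed about suboptimal actions, and $I$ need not be known. Without a reference, the bound holds with $I$ replaced by the discounted number of action changes. In particular, optimal stopping of an arbitrary chain takes expected time $\tilde O(m\sqrt H)$.

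For a reversible reference, local sweeps attain the bound, with polylogarithmic dependence on its least stationary probability. The sweep count is worst-case optimal among local methods up to logarithms. On some instances it is $\tilde O(\sqrt H)$, while every method that combines Bellman iterates with scalar coefficients needs $\Omega(H/\log^2H)$ iterations.

## I. Introduction

Value iteration needs about $H=1/(1-\gamma)$ sweeps to reduce its error by a constant factor [1]. Reetz [2] showed that self-loops permit over-relaxation by the factor $w^*=\min_{i,a}1/(1-\gamma p^i_{ia})$, which replaces $H$ by $H/w^*$. Kamanchi, Diddigi and Bhatnagar [3] brought this idea to Q-learning. Shreyas [4] added a second table and an estimate of $w^*$.

This guarantee is fragile. A single pair without a self-loop forces $w^*=1$, even if no good policy uses it. Yet [4] reports gains from $w>1$ on tasks where self-loops are not guaranteed. This raises the question of which property of an MDP over-relaxation can exploit.

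A self-loop is a period during which the process follows dynamics known in advance, namely standing still. We replace standing still by an arbitrary Markov chain $K$. Cut an optimal trajectory into stretches, starting a new one whenever its accumulated statistical distance from $K$ reaches one. We prove that **a stretch of length $\ell$ costs only $\tilde O(\sqrt\ell)$ iterations**, each of nearly linear time. The algorithm finds the relevant time scales by itself.

The results concern planning with a known or empirical model, and do not cover single-sample online updates. The word "double" refers to the two tables, and no claim is made about overestimation bias. There is no gain when all stretches have bounded length.

### A. Related Works and Brief Literature Review

Young [5] proved the square-root speed-up of SOR for a class of linear systems, and Golub and Varga [6] related it to two-step methods. Kushner and Kleinman [7] applied relaxation to Markov control. Goyal and Grand-Clément [8] proved square-root acceleration for evaluating a reversible policy, and an $\Omega(H)$ lower bound for first-order methods in general. Deflation [9] and heavy-ball Q-value iteration [10] give gains under spectral conditions.

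For general MDPs, known running times include $\tilde O(mH)$ for value iteration, $\tilde O(m+|S||A|H^2)$ for variance reduction [11], and $\tilde O(|S|^2|A|+|S|^{2.5})$ for interior-point methods [12]. None of these is both nearly linear in $m$ and sublinear in $H$ on sparse MDPs. Obstacle problems on undirected graphs can be solved in nearly linear time [13]. Surrogate models are used in [14], [15]. The sup-norm guarantee of [14] needs a model error of order $1-\gamma$, whereas our reference may be arbitrarily wrong.

Several ingredients come from earlier work.

- The outer operator is a stopping-time operator in the sense of Wessels [16]; see also [17].
- The middle loop is a discrete analogue of Picard iteration for backward stochastic differential equations [18].
- The implicit inner iteration is Peaceman–Rachford splitting [19], whose square-root rate for strongly monotone cocoercive operators is in [20].
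- The rate of the explicit inner iteration is also available from accelerated proximal methods [21].
- The schedule resembles universal restarts [22].

The new step is the reduction of an arbitrary MDP to these inner problems, at a price measured along the trajectories of one policy. The main contributions are the following.

- We prove a square-root bound for every MDP and every reference chain (Theorem 1). A variant evaluates the true model only $\tilde O(1+I)$ times (Theorem 2).
- We give a bound that needs no reference (Theorem 3) and a version for sampled transitions (Theorem 4).
- For reversible references, we prove a matching lower bound for local methods (Theorem 5) and a separation from methods with scalar coefficients, such as momentum (Theorem 6).

Section II fixes notation and Section III describes the algorithm. Section IV contains the proofs, Section V gives examples, and Section VI concludes.

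## II. Preliminaries

Let $S$ and $A$ be finite, $r(i,a)\in[0,1]$ and $\gamma\in(0,1)$. The transition probabilities satisfy $\sum_jp^j_{ia}\le1$, and missing mass means termination. Policies $\sigma$ are deterministic and stationary. Time is counted in arithmetic operations.

We first remove the real self-loops in the usual way [1]. Put

$$\bar r(i,a)=\frac{r(i,a)}{1-\gamma p^i_{ia}},\qquad G_{ia}(j)=\frac{\gamma p^j_{ia}\mathbf 1\{j\ne i\}}{1-\gamma p^i_{ia}},\qquad TV(i)=\max_a[\bar r(i,a)+G_{ia}V].$$

The mass $g_{ia}=\sum_jG_{ia}(j)$ is at most $1-w^*(1-\gamma)\le\gamma$. The values satisfy $V^*=TV^*$ and $V^\sigma=\bar r_\sigma+G_\sigma V^\sigma$, and lie in $[0,H]$.

Call $W$ a *subsolution* if $W\le TW$. Any policy $\sigma$ attaining the maximum in $TW$ then satisfies $W\le V^\sigma\le V^*$. The maximum of two subsolutions is a subsolution.

A *reference chain* is any stochastic matrix $K$ on $S$, with rows $K_i$. Let $m$ be $|S||A|$ plus the number of nonzero entries of $p$ and $K$. Set $J_{ia}=G_{ia}/g_{ia}$, or $J_{ia}=K_i$ if $g_{ia}=0$, and define

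$$\eta_{ia}=\sum_j\Big(\sqrt{J_{ia}(j)}-\sqrt{K_{ij}}\Big)^2\in[0,2].$$

This is at most the Kullback–Leibler divergence, and at most the $\chi^2$ divergence, of $J_{ia}$ from $K_i$.

Fix a policy $\sigma$. Let $X_0,\dots,X_\tau$ be the chain that moves according to $G_\sigma$ and is killed with the remaining probability. A jump out of state $i$ carries the *charge* $\eta_{i\sigma(i)}$.

Divide the visited states into *stretches*. The first starts at $X_0$. A new one starts at $X_k$ as soon as the charges since the start of the current stretch, including the jump into $X_k$, total at least one. If the stretches contain $\ell_1,\ell_2,\dots$ states, define

$$D_\sigma=\max_i\mathbb E_i\sum_s\sqrt{\ell_s},\qquad h_\sigma=\max_i\mathbb E_i[\tau+1],\qquad I_\sigma=\max_i\mathbb E_i[\text{total charge}].$$

The number of stretches is at most one plus the total charge. Two applications of the Cauchy–Schwarz inequality give the first bound below, and the second is immediate:

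$$D_\sigma\le\sqrt{h_\sigma(1+I_\sigma)},\qquad 1\le D_\sigma\le h_\sigma\le H/w^*. \tag{1}$$

We use two published results.

**Lemma 1** ([23], [24]). *Let $\beta,\xi\in(0,1)$. Given $f$, a vector $y$ with $\|f-(\mathrm{Id}-\beta K)y\|_\infty\le\xi\|f\|_\infty$ can be found in expected time $m\cdot\mathrm{polylog}\big(2|S|/((1-\beta)\xi)\big)$.*

This is the nearly linear solver for row diagonally dominant systems. Changing norms affects only the logarithms. Checking the residual turns its high-probability guarantee into an expected-time guarantee.

**Lemma 2** ([25]). *There is an absolute constant $c_0$ with the following property. Let $\varepsilon,\alpha\in(0,1)$, and build an empirical MDP from at least $c_0H^3\varepsilon^{-2}\log(c_0|S||A|/\alpha)$ independent transitions per pair. Then $\|\hat V^*-V^*\|_\infty\le\varepsilon$ with probability at least $1-\alpha$.*

## III. Proposed Algorithm

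The algorithm works at levels $l=1,2,\dots$. At level $l$, put

$$\kappa=4^{-l},\qquad\rho=1-2^{-l-1},\qquad B=(1-\kappa/2)K.$$

Extract from each transition law a part that resembles the reference:

$$N_{ia}(j)=(1-\kappa)(1-20\eta_{ia})_+\,g_{ia}\min\{J_{ia}(j),4K_{ij}\}. \tag{2}$$

Thus $0\le N_{ia}\le G_{ia}$. Write $\nu_{ia}=\sum_jN_{ia}(j)$ and $t_{ia}=\nu_{ia}/(1-\kappa/2)$. Then

$$0\le t_{ia}\le1-\kappa/2\le\frac{2\rho}{1+\rho^2}. \tag{3}$$

The inner loop solves *passive equations*

$$Z(i)=\max_a[c_{ia}+t_{ia}(BZ)(i)], \tag{4}$$

in which an action selects only a payoff and a continuation probability. The right side is a sup-norm contraction, so (4) has a unique solution $Z^*$. Define

$$\mathcal S_\lambda(Z,Z')(i)=\max_a\big[w_{ia}(c_{ia}+t_{ia}(BZ)(i))+(1-w_{ia})Z'(i)\big],\qquad w_{ia}=\frac1{1-\lambda t_{ia}}.$$

This is the SOR update of [2]–[4], with the factor that a self-loop of probability $\lambda$ would justify. No such self-loop need exist. The two versions below compensate for it in different ways.

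### A. Implicit Version

For arbitrary $K$, one table maximizes and the other evaluates the increment:

$$Y_k=\mathcal S_\rho(Z_k,Z_k),\qquad Z_{k+1}=Z_k+(1-\rho^2)(\mathrm{Id}-\rho B)^{-1}(Y_k-Z_k). \tag{5}$$

Set $\underline\pi=\kappa/(2|S|)$. The linear system is solved by Lemma 1 with $\xi=(1-\rho)\sqrt{\underline\pi}/4$.

### B. Explicit Version

Suppose $\pi_iK_{ij}=\pi_jK_{ji}$ for a positive probability vector $\pi$. The two tables, holding the even and odd iterates, then alternate:

$$Z_{k+1}=\mathcal S_{\rho/2}(Z_k,Z_{k-1}),\qquad Z_{-1}=Z_0. \tag{6}$$

Set $\underline\pi=\min_i\pi_i$. This version solves no linear system.

**Algorithm 1: Multilevel double SOR**

*Input:* the MDP, $K$ and $\varepsilon\in(0,1]$. Set $\delta=\varepsilon/(800H)$ and $W_0=0$. For epochs $n=1,2,\dots$:

1. Choose the level $l$ for which $n\equiv2^{l-1}\pmod{2^l}$. Set $U=W_{n-1}$.
2. Repeat $R_l=\big\lceil4\log\big(5H^2/(\delta\sqrt{\kappa\underline\pi})\big)\big\rceil$ times:
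   - Set $c_{ia}=\bar r(i,a)+G_{ia}W_{n-1}+N_{ia}(U-W_{n-1})-t_{ia}(BU)(i)$.
   - Run $64\,l\,2^l$ iterations of (5) or (6) from $Z_0=U$. Replace $U$ by the last iterate.
3. Set $W_n=\max\{W_{n-1},U-\delta\}$.

A *step* is one computation of $c$ or one inner iteration. It takes a constant number of sweeps, each of time $O(m)$. An implicit iteration also uses one linear solve.

## IV. Theoretical Analysis

Fix a level. In the explicit version, $\pi$ is the reversible measure. In the implicit version, take

$$\pi=\frac{\kappa}{1+\kappa}\sum_{k\ge0}(1+\kappa)^{-k}\pi_0K^k,$$

where $\pi_0$ is uniform. This vector is used only in the analysis. In both cases $\pi_i\ge\underline\pi$ and $\pi K\le(1+\kappa)\pi$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. Jensen's inequality gives $\|B\|^2\le(1-\kappa/2)^2(1+\kappa)\le1$.

For the inner loop, write $z_k=Z_k-Z^*$ and $\Delta_{ia}=Z^*(i)-c_{ia}-t_{ia}(BZ^*)(i)$. Then $\min_a\Delta_{ia}=0$.

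**Lemma 3.** *Iteration (5) satisfies $\|z_k\|\le\frac2{1-\rho}\big(\frac{1+\rho}2\big)^k\|z_0\|$.*

*Proof.* Put $v_k=(\mathrm{Id}-\rho B)z_k$ and $b_k=Bz_k-\rho z_k$. Then

$$\|v_k\|^2-\|b_k\|^2=(1-\rho^2)(\|z_k\|^2-\|Bz_k\|^2)\ge0.$$

Since $1-w_{ia}=-\rho w_{ia}t_{ia}$,

$$(Y_k-Z^*)(i)=\max_aw_{ia}[t_{ia}b_k(i)-\Delta_{ia}].$$

As a function of $b_k(i)$, this vanishes at zero. By (3), its slopes lie in $[0,2\rho/(1-\rho^2)]$. An exact solve would give the next vector

$$v'=(1-\rho^2)(Y_k-Z^*)-\rho b_k.$$

Hence $|v'|\le\rho|b_k|$ pointwise, and $\|v'\|\le\rho\|v_k\|$.

We also have $(1-\rho^2)(Y_k-Z_k)=v'-v_k$. The inexact solve therefore adds an error of norm at most

$$\xi\|v'-v_k\|_\infty\le2\xi\underline\pi^{-1/2}\|v_k\|=\tfrac{1-\rho}2\|v_k\|.$$

So $\|v_{k+1}\|\le\frac{1+\rho}2\|v_k\|$. Finally, $(1-\rho)\|z_k\|\le\|v_k\|\le2\|z_k\|$. ∎

**Lemma 4.** *If $K$ is reversible, iteration (6) satisfies $\|z_k\|\le12k\rho^{(k-2)/2}\|z_0\|$ for $k\ge1$.*

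*Proof.* Put $y_{k+1}=2\rho Bz_k-\rho^2z_{k-1}$. Then $z_{k+1}(i)=F_i(y_{k+1}(i))$, where

$$F_i(y)=\max_aw_{ia}\big[t_{ia}y/(2\rho)-\Delta_{ia}\big].$$

By (3), $F_i$ is nondecreasing and 1-Lipschitz, and $F_i(0)=0$. Define

$$\varphi_i(y)=\int_0^y(s-F_i(s))F_i'(s)\,ds\in[0,y^2/2].$$

Because $s-F_i(s)$ is nondecreasing, all $y,y'$ satisfy

$$\varphi_i(y)-\varphi_i(y')\le(y-F_i(y))(F_i(y)-F_i(y')).$$

Let $P_k=\sum_i\pi_i\varphi_i(y_k(i))$. Take $y=y_{k+1}(i)$, and combine the choices $y'=y_{k-1}(i)$ and $y'=0$ with weights $\rho^2$ and $1-\rho^2$. For $k\ge2$ this gives

$$P_{k+1}-\rho^2P_{k-1}\le\langle y_{k+1}-z_{k+1},\,z_{k+1}-\rho^2z_{k-1}\rangle. \tag{7}$$

Next let

$$Q_k=\|z_k\|^2-2\rho\langle z_k,Bz_{k-1}\rangle+\rho^2\|z_{k-1}\|^2\ge(\|z_k\|-\rho\|z_{k-1}\|)^2.$$

Since $B$ is self-adjoint, the right side of (7) equals $\rho^2Q_k-Q_{k+1}$. Thus $E_k=Q_k+P_k+\rho P_{k-1}$ satisfies $E_{k+1}\le\rho E_k$ for $k\ge2$.

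We have $\|z_1\|\le\|y_1\|\le3\|z_0\|$ and $\|z_2\|\le\|y_2\|\le7\|z_0\|$, so $E_2\le144\|z_0\|^2$. Consequently, for $k\ge2$,

$$\|z_k\|\le\rho\|z_{k-1}\|+12\rho^{(k-2)/2}\|z_0\|.$$

The claim follows by induction. ∎

At $k=64\,l\,2^l$, the factors in both lemmas are at most $1024\,l\,2^le^{-16l}$. Each inner loop therefore achieves

$$\|z_k\|\le\tfrac1{14}\sqrt\kappa\,\|z_0\|. \tag{8}$$

We turn to the middle loop. For a vector $W$, let $\Phi_l(W)$ be the unique solution of

$$V(i)=\max_a[\bar r(i,a)+G_{ia}W+N_{ia}(V-W)]. \tag{9}$$

Let $\Psi(U)$ be the exact solution of (4), with $c$ computed from $W$ and $U$ as in Algorithm 1. Then $\Phi_l(W)$ is a fixed point of $\Psi$. Define

$$\Gamma f(i)=\sum_jK_{ij}(f(j)-f(i))^2,\qquad\|f\|_*^2=\sum_i\pi_i\Gamma f(i)+\kappa\|f\|^2.$$

This norm satisfies $\kappa\|f\|^2\le\|f\|_*^2\le5\|f\|^2$.

The next lemma shows that discarding mass of order $\eta$ absorbs a discrepancy of order $\sqrt\eta$. This is why the *squared* Hellinger distance governs the cost.

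**Lemma 5.** *We have $\nu_{ia}\ge g_{ia}(1-\kappa-22\eta_{ia})$ and $\|\Psi(U)-\Psi(U')\|_*\le\frac12\|U-U'\|_*$.*

*Proof.* Fix $(i,a)$ and drop these indices. Let $\tilde J=\min\{J,4K_i\}$, and let $\mu$ be its mass. The inequality $x^2-4y^2\le\frac43(x-y)^2$ gives $\mu\ge1-\frac43\eta$. Together with (2), this proves the first claim.

Truncation moves $\sqrt J$ toward $\sqrt{K_i}$, and $\sqrt{\tilde J}+\sqrt{K_i}\le3\sqrt{K_i}$. Hence

$$\sum_{j:K_{ij}>0}\frac{(\tilde J(j)-K_{ij})^2}{K_{ij}}\le9\eta.$$

For any $u$, the variance of $u$ under $K_i$ is at most $\Gamma u(i)$. The Cauchy–Schwarz inequality gives

$$|\tilde Ju-\mu K_iu|=\Big|\sum_j(\tilde J(j)-K_{ij})(u(j)-K_iu)\Big|\le3\sqrt{\eta\,\Gamma u(i)}. \tag{10}$$

Now let $u=U-U'$ and $d=\Psi(U)-\Psi(U')$, and suppose $d(i)\ne0$. Choose an action attaining the maximum at $i$ for the larger of the two solutions. Then

$$d(i)^2\le\nu\,d(i)K_id+|d(i)|\,|(N-\nu K_i)u|.$$

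This forces $\nu>0$, so $\eta<1/20$ and $\mu\ge14/15$. Moreover $N/\nu=\tilde J/\mu$ and $1/\nu\ge1+\kappa+20\eta/\mu$. Dividing by $\nu$ and using (10),

$$\Big(1+\kappa+\frac{20\eta}\mu\Big)d(i)^2-d(i)K_id\le\frac3\mu|d(i)|\sqrt{\eta\,\Gamma u(i)}\le\frac{20\eta}\mu d(i)^2+\frac9{80\mu}\Gamma u(i).$$

It follows that $(1+\kappa)d^2-d\,Kd\le\Gamma u/8$. This also holds where $d$ vanishes.

Use the identity $2(d^2-d\,Kd)=\Gamma d+d^2-K(d^2)$ and sum against $\pi$. Since $\pi K\le(1+\kappa)\pi$, we obtain $\|d\|_*^2\le\frac14\sum_i\pi_i\Gamma u(i)$. ∎

For a policy $\sigma$, define at level $l$

$$M_l=(\mathrm{Id}-N_\sigma)^{-1}(G_\sigma-N_\sigma).$$

To interpret this matrix, call a jump *unmarked* if it is drawn from $N_\sigma$, and *marked* if it is drawn from $G_\sigma-N_\sigma$. Then $M_l(i,j)$ is the probability that the chain from $i$ survives to a marked jump and that the first such jump lands at $j$.

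**Lemma 6.** *Every $W_n$ is a nonnegative subsolution. The vectors $e_n=(V^\sigma-W_n)_+$ are nonincreasing in $n$, and an epoch of level $l$ satisfies $e_n\le M_le_{n-1}+2\delta$.*

*Proof.* The vector $W_0=0$ is a subsolution. Suppose $W=W_{n-1}$ is a nonnegative subsolution, and write $\Phi=\Phi_l(W)$.

The right side of (9) is monotone in $V$ and equals $TW\ge W$ at $V=W$. Thus $\Phi\ge W$. Since $N\le G$, it follows that $T\Phi\ge\Phi$. In particular, $0\le W\le\Phi\le H$.

By (8), one repetition in line 2 returns a vector within $\frac16\|U-\Psi(U)\|_*$ of $\Psi(U)$. By Lemma 5, it multiplies $\|U-\Phi\|_*$ by at most $\frac12+\frac16\cdot\frac32=\frac34$. After $R_l$ repetitions,

$$\|U-\Phi\|_\infty\le\frac{\sqrt5H(3/4)^{R_l}}{\sqrt{\kappa\underline\pi}}\le\delta':=\frac\delta{2H}.$$

Therefore

$$T(U-\delta)\ge\Phi-\gamma(\delta+\delta')\ge U-\gamma\delta-2\delta'=U-\delta.$$

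So $W_n$ is a subsolution, and $W_n\ge\max\{W,\Phi-2\delta\}$. Choosing $a=\sigma(i)$ in (9) gives $V^\sigma-\Phi\le M_l(V^\sigma-W)$, which completes the proof. ∎

Any $2^l$ consecutive epochs contain one of level $l$. Since $e_n$ is nonincreasing,

$$e_n\le M_le_{n-2^l}+2\delta\qquad\text{for all }l\ge1\text{ and }n\ge2^l. \tag{11}$$

Thus, for a price of $2^l$ epochs, we may follow the chain to its next mark at level $l$. We call this a *run*. Because (11) holds for all levels at once, the analysis may choose the level of each run from the past of the trajectory.

**Lemma 7.** *The levels can be chosen so that, from every starting state, the expected total price of all runs is at most $52D_\sigma$.*

*Proof.* Let $u_k\in\{1,2,\dots\}$ be the position of $X_k$ in its stretch. Charges depend only on departure states, so $u_k$ is determined by $X_0,\dots,X_{k-1}$. Put $\bar l(u)=1+\lfloor\log_4u\rfloor$, so that

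$$\sqrt u<2^{\bar l(u)}\le2\sqrt u.$$

Start at level one. When a marked jump into $X_k$ occurs at level $l$, start a new run at level $\min\{l+1,\bar l(u_k)\}$. The trajectory has transition matrix $G_\sigma$ whatever levels are used. Call the mark *climbing* if $l<\bar l(u_k)$.

After the first mark in a stretch, the level cannot decrease within that stretch. Its climbing marks therefore start runs at distinct levels between $2$ and $\bar l(\ell)$, where $\ell$ is its length. These runs cost at most $4\sqrt\ell$, including the initial run in the case of the first stretch.

Any other mark into $X_k$ starts a run of price at most $2\sqrt{u_k}$. It can occur only if $l\ge\bar l(u_k)$. By Lemma 5, its probability, given the past and given that a jump occurs, is at most $\min\{1,1/u_k+22\eta\}$. Here $\eta$ is the charge of that jump. The expected price of all these runs is thus at most

$$\mathbb E\sum_{k=1}^\tau\Big(\frac2{\sqrt{u_k}}+44\sqrt{u_k}\;\eta_{X_{k-1}\sigma(X_{k-1})}\mathbf 1\{u_k\ge2\}\Big).$$

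The jumps inside a stretch have total charge less than one. A stretch of length $\ell$ therefore contributes at most $4\sqrt\ell+44\sqrt\ell$. Adding the two kinds of runs proves the claim. ∎

**Theorem 1.** *Consider any MDP as in Section II, any reference chain $K$ and any policy $\sigma$. From $O(D_\sigma L^4)$ steps onward, Algorithm 1 satisfies*

$$V^\sigma-\varepsilon\le W_n\le V^{\sigma_n}\le V^*,$$

*where $\sigma_n$ attains the maximum in $TW_n$. The implied constant is absolute.*

1. *In the implicit version, $L=\log(2H|S|/\varepsilon)$, and the expected time is $mD_\sigma\,\mathrm{poly}(L)$.*
2. *In the explicit version, which requires reversible $K$, $L=\log(2H/(\varepsilon\min_i\pi_i))$, and the cost is $O(D_\sigma L^4)$ sweeps.*

*In both cases, $D_\sigma\le\min\{\sqrt{h_\sigma(1+I_\sigma)},\,H/w^*\}$.*

*Proof.* Let $n_0=\lceil104D_\sigma\rceil\le105H$. To bound $e_{n+n_0}(i)$, start the runs of Lemma 7 at $i$ with a budget of $n_0$. Apply (11) to each run whose price fits in the remaining budget. There are at most $n_0/2$ such runs.

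If the chain is killed, no error term remains. If a run is unaffordable, the remaining term is at most $\|e_n\|_\infty$. By Lemma 7 and Markov's inequality, the second event has probability at most $1/2$. Hence

$$\|e_{n+n_0}\|_\infty\le\tfrac12\|e_n\|_\infty+\delta n_0.$$

After $n_1=n_0\lceil\log_2(2H/\varepsilon)\rceil$ epochs, the error is at most $\varepsilon/2+2\delta n_0\le\varepsilon$. The other inequalities hold because $W_n$ is a subsolution.

Among the first $n_1$ epochs, at most $n_12^{1-l}$ have level $l$, and only levels $l=O(L)$ occur. Each such epoch takes $O(R_l\,l\,2^l)=O(L^22^l)$ steps. The total is $O(n_1L^3)=O(D_\sigma L^4)$. Lemma 1 and (1) give the remaining claims. ∎

**Note 1.** The algorithm can stop without knowing $D_\sigma$. Run it with accuracy $\varepsilon/H$, and stop when $\|TW_n-W_n\|_\infty\le\varepsilon/H$. This test certifies $\varepsilon$-optimality. Since $0\le TW_n-W_n\le V^*-W_n$, it passes within the bound of Theorem 1 for an optimal $\sigma$.

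**Theorem 2.** *Run Algorithm 1 at the single level $l=\lceil\log_4H\rceil$. For every $\sigma$, it reaches $W_n\ge V^\sigma-\varepsilon$ after $O((1+I_\sigma)L^2)$ computations of $c$. Once (2) has been formed, these are the only steps that use the true transitions.*

*Proof.* Each run now costs one epoch. By Lemma 5, the expected number of runs is at most $1+\kappa h_\sigma+22I_\sigma\le2+22I_\sigma$. Take $n_0=\lceil4+44I_\sigma\rceil\le93H$. The preceding argument gives

$$\|e_{n+n_0}\|_\infty\le\tfrac12\|e_n\|_\infty+2\delta n_0.$$

Since $4\delta n_0\le\varepsilon/2$, a total of $O(n_0L)$ epochs suffices. Each computes $c$ only $O(L)$ times. ∎

### A. Planning without a Reference or an Exact Model

For the original state process $i_0,i_1,\dots$, define the discounted number of action changes before termination:

$$C_\sigma=\max_i\mathbb E_i\sum_{k\ge1}\gamma^k\mathbf 1\{\sigma(i_k)\ne\sigma(i_{k-1})\}.$$

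**Theorem 3.** *Given only the MDP and $\varepsilon\in(0,1]$, an $\varepsilon$-optimal policy can be computed in expected time*

$$m\sqrt{h_\sigma(1+C_\sigma)}\;\mathrm{polylog}(2H|S||A|/\varepsilon),$$

*where $\sigma$ is any optimal policy and $m$ is the size of the MDP.*

*Proof.* Enlarge the state space to $S\times A$. At $(i,b)$, action $a$ earns $r(i,a)$. It stays at $(i,b)$ with probability $p^i_{ia}$ and moves to $(j,a)$ with probability $p^j_{ia}$, for $j\ne i$. The optimal value and $h_\sigma$ are unchanged.

Let the reference repeat the last action. It moves from $(i,b)$ to $(j,b)$ with probability $G_{ib}(j)/g_{ib}$, and stays put if $g_{ib}=0$. A jump with $a=b$ has no charge, so $I_\sigma\le2(1+C_\sigma)$.

For $a\ne b$, we have $N=0$ and $t=0$. The coefficient $c$ equals $\bar r(i,a)+G_{ia}W(\cdot,a)$, which does not depend on $b$. All maxima over $a\ne b$ can be read from the two largest coefficients at $i$. A sweep therefore still takes time $O(m)$, and the reference has $O(m)$ entries.

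Apply Theorem 1 and Note 1. The vector $\max_bW_n(\cdot,b)$ is a subsolution of the original MDP within $\varepsilon$ of $V^*$. Its greedy policy is $\varepsilon$-optimal. ∎

Algorithm 1 can also be run on a model built from transition counts, such as those kept in [4].

**Theorem 4.** *Suppose the rewards are known and each pair has at most $d$ successors. Let $\sigma$ be optimal and $\varepsilon,\alpha\in(0,1)$. Build an empirical MDP from*

$$n_{\mathrm s}\ge c_1(H^3\varepsilon^{-2}+dH)\log(c_1d|S||A|/\alpha)$$

*independent transitions per pair, where $c_1$ is a sufficiently large absolute constant. Run Algorithm 1 on it with a reference fixed in advance. With probability at least $1-\alpha$, it reaches $\|W_n-V^*\|_\infty\le2\varepsilon$ in $O(\sqrt{h_\sigma(1+I_\sigma)}\,L^4)$ steps. Here $h_\sigma$ and $I_\sigma$ refer to the true MDP.*

*Proof.* Suppress the action $\sigma(i)$. Let $q_i=\sum_{j\ne i}p_i^j$ and $\mathcal R=(\mathrm{Id}-\gamma p_\sigma)^{-1}$. First-step analysis gives

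$$h_\sigma=1+\gamma\|\mathcal Rq\|_\infty,\qquad I_\sigma=\gamma\|\mathcal R(q\eta)\|_\infty.$$

Apply Lemma 2 to the MDP itself, and to the chain of $\sigma$ with each of the rewards $r$, $q$ and $q\eta/2$. With probability at least $1-\alpha/2$,

$$\hat V^*\le V^*+\varepsilon,\quad\hat V^\sigma\ge V^*-\varepsilon,\quad\hat{\mathcal R}q\le\mathcal Rq+1,\quad\hat{\mathcal R}(q\eta)\le\mathcal R(q\eta)+2.$$

For each transition probability, Chernoff's bound gives $\mathbb P(|\sqrt{\hat p}-\sqrt p|\ge x)\le2e^{-n_{\mathrm s}x^2}$. Let $y_i$ be the vector with entries $\sqrt{p_i^j}\,\mathbf 1\{j\ne i\}$. With probability at least $1-\alpha/2$, we have $\|\hat y_i-y_i\|_2\le H^{-1/2}$ for all $i$.

Now $\sqrt{q_i}=\|y_i\|_2$ and $\sqrt{q_i\eta_i}=\big\|y_i-\|y_i\|_2\sqrt{K_i}\big\|_2$. The triangle inequality yields

$$\hat q\le2q+2/H,\qquad\hat q\hat\eta\le2q\eta+8/H.$$

Hence $\hat h_\sigma\le2h_\sigma+3$ and $\hat I_\sigma\le2I_\sigma+12$. Apply Theorem 1 to the empirical MDP with the policy $\sigma$, which need not be optimal there. ∎

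### B. Lower Bound for Local Methods

Join two states if $p$ or $K$ allows a transition between them. Call a deterministic method *local* if its estimate at $i$ after $k$ sweeps depends on the rewards only within distance $k$ of $i$. It may use the transition probabilities in any way. The explicit version is local.

**Theorem 5.** *Let $d_1,\dots,d_b$ be positive integers and $R=\sum_s(d_s+1)$. There are two one-action MDPs and a reversible reference, with $\min_i\pi_i\ge1/(2|S|)$ and $D_\sigma\le R+1$, such that every local method using fewer than $R$ sweeps has error at least $H/4$ on one of them. If the $d_s$ are equal, then also $\sqrt{h_\sigma(1+I_\sigma)}\le2R$.*

*Proof.* Take disjoint paths with $d_1,\dots,d_b$ edges, and one absorbing state. Let $K$ be the simple random walk on each path. The MDP follows $K$, except that the last state of each path leads to the first state of the next. The final path leads to the absorbing state.

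The absorbing state has reward zero in one MDP and one in the other. All other rewards vanish. Set $H=2\sum_s(d_s^2+1)$.

Only the connecting jumps carry a charge, and it equals two. Each path thus contributes at most one stretch, of expected length at most $d_s^2+1$. Jensen's inequality gives $D_\sigma\le R+1$. If all $d_s$ equal $d$, then $h_\sigma\le b(d+1)^2$ and $1+I_\sigma\le3b$, which gives the last claim.

From the first state, the undiscounted absorption time $\tau'$ has mean $H/2$. The two values there differ by

$$H\,\mathbb E\gamma^{\tau'}\ge H(1-\mathbb E\tau'/H)=H/2.$$

The absorbing state is at distance $R$, so the method returns the same estimate in both cases. ∎

**Remark 1.** Local methods need some restriction on the reference. On a directed path with $K=p$ we have $I_\sigma=0$, yet the same argument forces $\Omega(H)$ sweeps. The linear solves of the implicit version avoid this obstruction.

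### C. Lower Bound for Scalar Momentum

A *span method* starts at $V_0=0$ and chooses $V_{k+1}$ in the linear span of $\{V_j,TV_j:j\le k\}$. Its coefficients may depend on the whole MDP. This class includes momentum, Chebyshev and Anderson acceleration.

**Theorem 6.** *Let $\beta\in(0,1]$ and $H\ge64/\beta^2$. There is a one-action MDP with $O(H\log H)$ states and a symmetric reference, with $I_\sigma\le16/\beta^2$, on which every span method needs at least*

$$\tfrac12(\beta^2H/128)^{1/(1+\beta)}$$

*iterations to reach error $1/(12H)$. For $\beta=1/\log H$ and large $H$, this is $\Omega(H/\log^2H)$, whereas the explicit version needs $\tilde O(\sqrt H)$ sweeps.*

*Proof.* For every $x\in\{1/H,2/H,4/H,\dots\}$ with $x\le\beta^2/16$, take a cycle of length $2\lceil H\rceil+1$. Put $\theta=4\sqrt x/\beta\le1$. Let $J$ move forward with probability $(1+\theta)/2$ and backward otherwise. Choose the termination probability so that $G=(1-x)J$.

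Place reward one at a single state of each cycle, and zero elsewhere. Let $K$ be the simple random walk on the cycles. On each cycle $\eta\le\theta^2$, so the expected total charge is at most $\theta^2/x=16/\beta^2$.

Suppose a span method reaches the stated error at iteration $k$. We may assume $k\le H$. Its residual is $TV_k-V_k=P(G)r$ for a polynomial $P$ with $\deg P\le k$ and $P(1)=1$. Every entry of this residual has magnitude at most $1/(6H)$.

There is no wrap-around in $k$ steps. On each cycle, the entries of the residual are therefore the Fourier coefficients of

$$\phi\mapsto P\big((1-x)(\cos\phi+\mathrm i\theta\sin\phi)\big).$$

Thus $|P|\le(2k+1)/(6H)\le1/2$ on this ellipse. By the maximum principle, the same holds inside it.

The filled ellipses cover the set

$$\Omega=\{1-u-\mathrm iv:\ 2/H\le u\le\beta^2/8,\ |v|\le u/\beta\}.$$

Indeed, choose $x$ with $2x\le u<4x$. Then $(1-u)^2+v^2/\theta^2\le(1-2x)^2+x\le(1-x)^2$.

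For $|\zeta|\ge1$, define with the principal power

$$f(\zeta)=1-\frac2H+\frac{\beta^2}{64}\,\zeta(1-1/\zeta)^{1+\beta}.$$

At $\zeta=e^{\mathrm i\phi}$ with $0<\phi<2\pi$, the number $-\zeta(1-1/\zeta)^{1+\beta}$ has modulus at most four and argument $-(1-\beta)(\pi-\phi)/2$. Since $\cot(\beta\pi/2)\le1/\beta$, the map $f$ sends the unit circle into $\Omega$.

The function $\zeta^{-k}P(f(\zeta))$ is analytic outside the unit disc, bounded at infinity and continuous up to the circle. Its modulus is therefore at most $1/2$.

Choose a real $\zeta_0>1$ with $f(\zeta_0)=1$. Then $1-1/\zeta_0\le(128/(\beta^2H))^{1/(1+\beta)}$, and

$$\tfrac12\ge\zeta_0^{-k}\ge1-k(1-1/\zeta_0).$$

This gives the lower bound. The upper bound is Theorem 1 with uniform $\pi$. ∎

## V. Benchmark Examples

The following examples are consequences of Theorem 1. No numerical experiments are reported.

*1) Optimal stopping.* Let $K$ be the jump law of the continuation action. Every charge is zero. Optimal stopping of any finite chain is therefore solved in expected time $\tilde O(m\sqrt H)$, without reversibility or mixing assumptions. The same holds when actions also control holding times and termination probabilities.

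*2) Impulse control.* Add arbitrary interventions, such as repairs or restocking, to an arbitrary passive chain. Suppose an optimal policy intervenes at most $C$ times in discounted expectation from every state. Then $I_\sigma\le2C$, and the expected time is $\tilde O(m\sqrt{H(1+C)})$. A single intervention that always changes the state already forces $w^*=1$.

*3) Controlled diffusion.* On a periodic $d$-dimensional grid of mesh $\Delta$, let $\gamma=1-\Delta^2$. A control $u$ with $\|u\|_\infty\le1/\Delta$ moves to the two neighbors in coordinate $k$ with probabilities $(1\pm\Delta u_k)/(2d)$. Relative to the simple random walk, $\eta\le\Delta^2|u|^2/d$.

Suppose the optimal control has uniformly bounded discounted energy $\mathbb E\sum_n\gamma^n\Delta^2|u(i_n)|^2$. For fixed $d$ and a fixed domain, the explicit version then needs $\tilde O(\Delta^{-1})$ sweeps. The bound for value iteration is $\tilde O(\Delta^{-2})$. The optimal action may change at every step.

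## VI. Conclusion

Over-relaxation can exploit any period during which a good policy stays statistically close to a given Markov chain. The proposed algorithm pays the square root of the length of each such period, up to logarithms, and needs no knowledge of where the periods occur. For reversible references, this cost is worst-case optimal among local methods up to logarithms, and span methods cannot attain it.

We do not prove that the running time of the implicit version is optimal. By Theorem 2, a nearly linear solver for the passive equation (4) on arbitrary chains would give time $\tilde O(m(1+I_\sigma))$. Finding such a solver, and finding a single-sample online counterpart of the algorithm, are left open.
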